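\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\watch}{\textsc{Persistence}}

\begin{document}

\title{Know When to Return: Exact Ratios for Persistence\\ on Adversarial Streams with $k$ Known Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the \watch\ problem of Georgiou, Karakostas, Kranakis and Krizanc, weighted items pass through a buffer with two locations. A processor can collect the value of an item twice by following it, but on its way back it misses an item without seeing it. The best ratio previously known for arbitrary streams is the trivial $1/2$. We study randomized algorithms against an oblivious adversary. When the items take $k$ known values, we show that the optimal competitive ratio, in the worst case over the value set, is exactly $(k+1)/(2k)$ for $k\ge3$ and $4/5$ for $k=2$. For $k\ge4$ this ratio requires waiting at the second location, which threshold algorithms never do. We also answer, for adversarial streams, the question of how much the processor gains from knowing the item it is about to miss. The worst-case ratio becomes $k/(2k-2)$, and on every finite value set the gain is at most a factor $5/4$, which is tight. Finally, for values in a known range $[1,\theta]$ the optimal ratio is $\frac12+\frac{\ln\ln\theta+1-\ln2+o(1)}{2\ln\theta}$. The same formula, with $n$ in place of $\theta$, gives the worst-case ratio for $n$ items whose values are known but whose order is adversarial.
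\end{abstract}

\section{Introduction}

Picture an inspector at a conveyor belt that carries parts of a few known grades past two consecutive stations. Each look at a part earns an amount that depends on its grade. She can walk along with a valuable part and look at it again, but whenever she walks back, another part slips past her unseen. A supplier who knows her policy decides the order of the parts. How much of the best possible reward can she guarantee, and how much better off would she be if she could see the part that she is about to lose?

This is the \watch\ problem, introduced by Georgiou, Karakostas, Kranakis and Krizanc~\cite{GKKK}. They analyze the algorithm \emph{Threshold}, which follows an item from the first location $L_0$ to the second location $L_1$ if its value is at least $T$, and then returns at once. With the median as threshold it achieves the ratio $2/3$ on random permutations and on uniform iid streams. For arbitrary streams over a finite value set they state that no online algorithm can beat $1/2$, the ratio obtained by never moving. Their argument for this statement~\cite[Section~2.3]{GKKK} covers deterministic Threshold algorithms. Among their open problems they ask for better algorithms when the possible values are known, for impossibility results, and for the effect of revealing the missed item.

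We settle these three questions for adversarial streams and two locations. The bound $1/2$ turns out to be correct for deterministic algorithms once there are three values. For randomized algorithms it is correct only in the limit of many values.

\medskip\noindent{\bf Related Work: }
The closest work is~\cite{GKKK}, and we know of no later bound for \watch. The problem is related to online trading (see identity~\eqref{eq:basic} below). Random thresholds on a geometric scale, and adversaries that raise a price step by step and then let it crash, are standard in one-way trading; see El-Yaniv, Fiat, Karp and Turpin~\cite{EFKT}. We use both ideas, and our worst-case ratio for a processor that sees the missed item is a direct adaptation of them. Repeated buying and selling at stochastic prices is studied by Correa et al.~\cite{CCD} and Azar et al.~\cite{ABLV}. In all of these models the trader sees every price, whereas our main difficulty is that the processor must decide to return without seeing the item it gives up. In prophet inequalities over time~\cite{APS,PV}, holding a value also blocks later arrivals, but the values are iid and do not expire.

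Two further ideas are borrowed. A cyclic counter with a random starting point appears in the list update algorithms of Reingold, Westbrook and Sleator~\cite{RWS}. Lemma~\ref{lem:positional} is a version of the fact that mean payoff games have positional optimal strategies~\cite{EM}; we include a short proof.

\subsection{Overview of the Results \& Outline}

Section~\ref{sec:prelim} defines the model, introduces our algorithm \emph{Sawtooth}, and states the results. Sawtooth lowers its threshold in every step. Once it has followed an item it waits at $L_1$, and it returns only when the threshold has run out and starts again from the top.

In Section~\ref{sec:k} we show that Sawtooth has ratio $(k+1)/(2k)$ on every set of $k$ values, and that for $k\ge3$ no algorithm has a better guarantee, whatever its memory. We also find the exact ratios of four restricted classes of algorithms, including two randomized forms of Threshold. Section~\ref{sec:missed} bounds the value of the missed item on each individual value set. Section~\ref{sec:range} treats values in a bounded range, and shows that the constant advantage over $1/2$ obtained in~\cite{GKKK} needs the random order: in adversarial order, even the complete list of values gives only a vanishing advantage. Two proofs are completed in the Appendix.

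\section{Preliminaries}\label{sec:prelim}

\subsection{Model \& Problem Definition}

A stream is a sequence $v_1,\dots,v_n$ of nonnegative values, and we put $v_0=v_{n+1}=0$. At time $t=1,\dots,n+1$, location $L_0$ holds $v_t$ and location $L_1$ holds $v_{t-1}$. The processor starts at $L_0$. At each time it sees and collects the value at its location, and then chooses its next location. Let $x_t\in\{0,1\}$ be the index of its location at time $t+1$, so $x_0=0$, and let $s_t=\E x_t$.

Item $t$ is collected $1-x_{t-1}+x_t$ times, while the offline optimum collects $\max\{v_{t-1},v_t\}$ at time $t$. Hence, with
\[
S=\sum_{t=1}^n v_t,\qquad W=\sum_{t=1}^{n-1}\min\{v_t,v_{t+1}\},\qquad
G=\sum_{t=1}^n v_t(x_t-x_{t-1})=\sum_{t=1}^n x_t(v_t-v_{t+1}),
\]
we have $\ALG=S+G$ and $\OPT=2S-W$. Note that $G$ is the profit of a trader who is short one share of price $v_t$ whenever $x_t=1$. Throughout we write a ratio as $\rho=(1+\gamma)/2$, so that
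\begin{equation}\label{eq:basic}
\ALG-\rho\,\OPT=G+\rho W-\gamma S .
\end{equation}

We distinguish two kinds of randomized online algorithms.
\begin{itemize}
\item A \emph{blind} algorithm chooses $x_t$ from its random bits and the values it has seen up to time $t$. This is the information model of~\cite{GKKK}. In particular, if $x_{t-1}=1$ then $x_t$ is chosen without seeing $v_t$.
\item An \emph{informed} algorithm chooses $x_t$ from its random bits and all of $v_1,\dots,v_t$. It therefore knows the item that it would miss by returning to $L_0$.
\end{itemize}
Every blind algorithm is also an informed one. Our impossibility results put no limit on memory.

Except in Theorem~\ref{thm:hist}, the algorithm knows a set $A$ of possible values and does not know $n$. It is \emph{$\rho$-competitive on $A$} if there is a constant $C$ such that $\E\,\ALG\ge\rho\,\OPT-C$ for every stream over $A$. The stream is fixed before the random bits are drawn. Let $\rho(A)$ and $\rho^*(A)$ be the suprema of the ratios of blind and informed algorithms, respectively. The \emph{worst-case ratio for $k$ values} of a class of algorithms is the infimum, over all $A$ with $|A|=k$, of the corresponding supremum. For finite $A$ we write $A=\{a_0<\dots<a_d\}$, where $d=k-1$.

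We let the last item pass through $L_1$. Stopping at time $n$ instead changes the payoffs by at most $\max A$, which $C$ absorbs.

\subsection{On \watch\ Strategies}

Call an algorithm \emph{returning} if it never spends two consecutive steps at $L_1$. Threshold is returning. The following blind algorithm is not. Its parameters are a nondecreasing function $f:[0,\infty)\to[0,1]$ with $f(0)=0$ and a step size $\delta\in(0,1]$.

\begin{center}
\begin{tabular}{ll}
\hline
& {\bf Sawtooth Algorithm($f,\delta$)}\\
\hline
& Draw $c$ uniformly from $(-\delta,1]$. After collecting the value at time $t$:\\
1. & {\bf if} $c>0$ {\bf then} $c\leftarrow c-\delta$ {\bf else} $c\leftarrow c+1$\\
2. & {\bf if} $c\le0$ {\bf then} go to (or stay at) $L_0$\\
3. & {\bf else if} the processor is at $L_1$ {\bf then} stay there\\
4. & {\bf else} move to $L_1$ exactly when $f(v_t)\ge c$\\
\hline
\end{tabular}
\end{center}

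For a set of $k$ values we take $\delta=1/d$ and $f(v)=|\{j\ge1:a_j\le v\}|/d$. Only $\lceil dc\rceil$ then matters. The algorithm cycles through the thresholds $a_d,a_{d-1},\dots,a_1$ and one step in which it returns, starting at a random place in this cycle. Besides read access to $A$, it needs one counter modulo $k$.

We analyze algorithms one height at a time. A \emph{run above $h$} is a maximal interval $[p,q]\subseteq[1,n]$ on which $v_t>h$. Its \emph{length} is $\ell=q-p+1$ and its \emph{gain} is $s_q-s_{p-1}$. In expectation the algorithm collects the items of the run $\ell+s_q-s_{p-1}$ times, and the optimum collects them $\ell+1$ times. Thus
\begin{equation}\label{eq:layers}
\E\,\ALG=\int_0^\infty\!\sum_{\text{runs above }h}(\ell+\text{gain})\,dh,\qquad
\OPT=\int_0^\infty\!\sum_{\text{runs above }h}(\ell+1)\,dh .
\end{equation}
For finite $A$ and $1\le j\le d$, a \emph{$j$-run} is a run above $a_{j-1}$.

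\begin{lemma}\label{lem:runs}
Let $0\le\gamma\le1$ and $\rho=(1+\gamma)/2$. An algorithm is $\rho$-competitive on the finite set $A$ if, for every stream and every $1\le j\le d$, one of the following holds.
\begin{enumerate}
\item[(a)] Every $j$-run satisfies $\ell+\mathrm{gain}\ge\rho(\ell+1)$.
\item[(b)] The total gain of the $j$-runs is at least $\gamma$ times their number.
\item[(c)] $\gamma\le1/3$, the $j$-runs of odd length have gain at least $\gamma$, and the others have gain at least $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\ell+\gamma\ge\rho(\ell+1)$ for $\ell\ge1$, and $\ell\ge\frac23(\ell+1)$ for $\ell\ge2$. So in each case the first integrand in~\eqref{eq:layers} is at least $\rho$ times the second for all $h\ge a_0$. For $h<a_0$ there is a single run, with gain $s_n\ge0$. These heights cost an additive constant of at most $a_0$. \qed
\end{proof}

\subsection{Competitive Analysis for Adversarial Streams: Statement of the Results}

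\begin{theorem}\label{thm:main}
The worst-case ratio for $k$ values of blind algorithms is $\frac{k+1}{2k}$ for $k\ge3$, where Sawtooth attains it, and $\frac45$ for $k=2$. That of informed algorithms is $\frac{k}{2(k-1)}$ for all $k\ge2$.
\end{theorem}

So for $k\ge3$, a blind processor facing $k$ values does exactly as well as an informed processor facing $k+1$ values. The next theorem shows what is lost by using simpler strategies.

\begin{theorem}\label{thm:classes}
For $k\ge3$, the worst-case ratios for $k$ values of the following classes of blind algorithms are exactly $(1+\gamma)/2$, with $\gamma$ as shown.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Class & $\gamma$ & ratio for $k=4$\\
\hline
(i) deterministic & $0$ & $1/2$\\
(ii) Threshold, with one random $T$ for the whole stream & $1/(2^{k-1}-1)$ & $4/7$\\
(iii) Threshold, with a new iid $T$ at every step & $\tan^2\frac{\pi}{2k}$ & $2-\sqrt2$\\
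(iv) returning & $1/(2k-3)$ & $3/5$\\
\hline
all blind algorithms (Theorem~\ref{thm:main}) & $1/k$ & $5/8$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

Returning at once is adopted in~\cite[Section~2.2]{GKKK} as the natural choice. By (iv), on adversarial streams it is suboptimal for every $k\ge4$, and for large $k$ it gives up about half of the possible advantage over $1/2$.

Theorem~\ref{thm:main} compares the two information models on their worst value sets. They can also be compared on each value set.

\begin{theorem}\label{thm:missed}
For every finite value set $A$ we have $\rho(A)\ge\frac45\rho^*(A)$. Equality holds for $A=\{0,1\}$.
\end{theorem}

Our last two results allow any number of distinct values. Put
\[
\psi(y)=\frac{\ln\ln y+1-\ln2}{2\ln y}.
\]

\begin{theorem}\label{thm:range}
For $A=[1,\theta]$ and $\theta\to\infty$, both $\rho(A)$ and $\rho^*(A)$ are $\frac12+\psi(\theta)+O(\psi(\theta)^2)$.
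\end{theorem}

\begin{theorem}\label{thm:hist}
Consider streams of $n$ nonnegative values, with the final step $n+1$ counted and no additive constant allowed, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] A blind algorithm that is told only $n$ and the largest value in the stream can guarantee $\E\,\ALG/\OPT\ge\frac12+\psi(n)-O(\psi(n)^2)$ on every nonzero stream.
\item[(b)] There is a multiset of $n$ values such that every informed algorithm, even one that is told the multiset, has $\E\,\ALG/\OPT\le\frac12+\psi(n)+O(\psi(n)^2)$ on some ordering of it.
\end{enumerate}
\end{theorem}

\section{Input Streams with $k$ Known Values}\label{sec:k}

\subsection{Performance of Sawtooth}

Different starting values of $c$ make the processor miss different items. Nevertheless, the probability of being at $L_1$ obeys a simple recurrence. Define
\[
N_0=0,\qquad N_t=\max\{N_{t-1}-\delta,\ f(v_t)\}\in[0,1].
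\]

\begin{lemma}\label{lem:position}
Sawtooth$(f,\delta)$ satisfies $s_t=N_t/(1+\delta)$.
\end{lemma}

\begin{proof}
Let $c_0$ be the initial value of $c$, and let $c_t$ be its value after line~1 at time $t$. Line~1 is a rotation of $(-\delta,1]$, so every $c_t$ is uniform. It is enough to show that $x_t=1$ if and only if $0<c_t\le N_t$. This holds for $t=0$, and it holds whenever $c_t\le0$.

Let $t\ge1$ and $c_t>0$. Then $x_t=1$ if and only if $x_{t-1}=1$ or $c_t\le f(v_t)$. We check that $x_{t-1}=1$ is equivalent to $c_t\le N_{t-1}-\delta$. If $c_t\le1-\delta$, then $c_{t-1}=c_t+\delta$, and this is the induction hypothesis. If $c_t>1-\delta$, then $c_{t-1}\le0$, and both conditions fail. \qed
\end{proof}

A single run may have zero or negative gain. We therefore pair the end of each run with the beginning of the next one.

\begin{lemma}\label{lem:gaps}
Let $[p_1,q_1],\dots,[p_m,q_m]$ be the runs above $h\ge0$, in order, and put $p_{m+1}=p_1$. Their total gain under Sawtooth$(f,\delta)$ is at least
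\[
\frac1{1+\delta}\sum_{i=1}^m\min\{\delta,\ f(v_{q_i})-f(v_{p_{i+1}-1})\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:position}, $1+\delta$ times the total gain equals $\sum_i(N_{q_i}-N_{p_{i+1}-1})$. Fix $i$ and let $t=p_{i+1}-1$. If $i<m$, the values $v_{q_i+1},\dots,v_t$ are at most $h$, and unrolling the recurrence gives
\[
N_t\le\max\{N_{q_i}-\delta,\ f(h)-\delta,\ f(v_t)\}.
\]
If $i=m$, the values $v_0,\dots,v_t$ are at most $h$, so $N_t\le\max\{f(h)-\delta,f(v_t)\}$. Since $N_{q_i}\ge f(v_{q_i})\ge f(h)$, in both cases $N_t\le\max\{N_{q_i}-\delta,f(v_t)\}$. Hence $N_{q_i}-N_t\ge\min\{\delta,f(v_{q_i})-f(v_t)\}$. \qed
\end{proof}

\begin{corollary}\label{cor:alg}
On every set of $k\ge2$ values, Sawtooth is $\frac{k+1}{2k}$-competitive, and some informed algorithm is $\frac k{2(k-1)}$-competitive.
\end{corollary}

\begin{proof}
For the $j$-runs, $f(v_{q_i})\ge j/d$ and $f(v_{p_{i+1}-1})\le(j-1)/d$. By Lemma~\ref{lem:gaps} their average gain is at least $\delta/(1+\delta)=1/k$, and Lemma~\ref{lem:runs}(b) applies.

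The informed algorithm draws $T$ uniformly from $\{a_1,\dots,a_d\}$ and sets $x_t=1$ exactly when $v_t\ge T$. Then $s_t=f(v_t)$, so every $j$-run has gain at least $1/d$. \qed
\end{proof}

\subsection{Competitive Analysis for $k$ Values}\label{sec:hard}

For the impossibility results we take $a_0=0$ and $a_j=M^j$ for $1\le j\le d$, with $M$ large. We regard streams as words over this set $A_M$. The first step is to remove the additive constant and the influence of the smaller values.

\begin{lemma}\label{lem:prefix}
Let an informed algorithm be $(1+\gamma)/2$-competitive on $A_M$, where $M\ge2$. Fix an integer $K$ and put $\gamma'=\gamma-(2K+1)/M$. There is a word $\pi$ with the following property. Let $w=w_1w_2\cdots$ have length at most $K$, and suppose that its largest value is positive and occurs at a set $I$ of pairwise nonadjacent positions. Then
\begin{equation}\label{eq:top}
\sum_{i\in I}\bigl(s(w_1\cdots w_i)-s(w_1\cdots w_{i-1})\bigr)\ge|I|\,\gamma',
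\end{equation}
where $s(u)$ denotes $s_{|\pi|+|u|}$ on a stream that begins with $\pi u$.
\end{lemma}

\begin{proof}
Call a word $w0$ with $|w|\le K$ a block. The optimum of a concatenation of blocks is the sum of their optima. The expected payoff from the items of a block does not depend on later blocks. Suppose that after every concatenation of blocks, some block $w0$ yields less than $\rho\,\OPT(w0)-1$. Appending such blocks repeatedly would make the deficit exceed any constant $C$. So there is a concatenation $\pi$ after which every block yields at least $\rho\,\OPT(w0)-1$.

Let $a_j$ be the largest value of $w$. Then $\OPT(w0)\ge2|I|a_j$, and the items outside $I$ yield at most $2Ka_j/M$. Also $1\le a_j/M$. Dividing by $a_j$, we see that the items in $I$ are collected at least $(1+\gamma)|I|-(2K+1)/M$ times in expectation. This number of collections is $|I|$ plus the left side of~\eqref{eq:top}. \qed
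\end{proof}

In what follows $K$ is fixed before $M\to\infty$, so a bound on $\gamma'$ gives the same bound on $\gamma$ in the worst case. For $K\ge d$, applying~\eqref{eq:top} to the words $a_1$, $a_1a_2$, \dots\ gives
\begin{equation}\label{eq:ladder}
s(a_1a_2\cdots a_j)\ge j\gamma'\qquad(0\le j\le d).
\end{equation}

\begin{proof}[of Theorem~\ref{thm:main}, except for blind algorithms with $k=2$]
The algorithms are given by Corollary~\ref{cor:alg}. For informed algorithms, \eqref{eq:ladder} with $j=d$ gives $\gamma'\le1/(k-1)$, as required.

Now consider a blind algorithm and $k\ge3$. The adversary climbs to the second largest value and alternates it with zeros. The processor has to keep returning in order to profit from these items, but at every return it risks missing an item of the largest value.

Fix $m\ge1$ and $K=d+2m$. For $0\le i\le m$ let
\[
u_i=a_1a_2\cdots a_{d-1}\,(0\,a_{d-1})^i,\qquad\sigma_i=s(u_i).
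\]
With $t=|\pi u_i|$, let $\beta_i$ be the probability that $x_t=1$ and $x_{t+1}=0$ on a stream that begins with $\pi u_i$. Because the algorithm is blind, $\beta_i$ does not depend on $v_{t+1}$. Therefore
\[
s(u_ia_d)\le1-\beta_i\qquad\text{and}\qquad s(u_i0)\ge\sigma_i-\beta_i .
\]
Applying~\eqref{eq:top} to $u_ia_d$ gives $s(u_ia_d)\ge\sigma_i+\gamma'$. Hence $\beta_i\le1-\sigma_i-\gamma'$, and
\begin{equation}\label{eq:drop}
s(u_i0)\ge2\sigma_i-1+\gamma'.
\end{equation}
Next we apply~\eqref{eq:top} to $u_i$, whose largest value $a_{d-1}>0$ occurs $i+1$ times:
\[
\sigma_0-s(a_1\cdots a_{d-2})+\sum_{j=0}^{i-1}\bigl(\sigma_{j+1}-s(u_j0)\bigr)\ge(i+1)\gamma'.
\]
Substituting~\eqref{eq:ladder} and~\eqref{eq:drop} yields
\[
\sigma_i-\sum_{j<i}\sigma_j+i(1-2\gamma')\ge(d-1)\gamma'.
\]
In terms of $z_i=\sigma_i-1+2\gamma'$, this reads $z_i\ge(k\gamma'-1)+\sum_{j<i}z_j$. By induction, $z_m\ge2^m(k\gamma'-1)$. Since $z_m\le2$, we conclude that $k\gamma'\le1+2^{1-m}$. Letting $M\to\infty$ and then $m\to\infty$ gives the bound $\gamma\le1/k$. \qed
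\end{proof}

\begin{proof}[of Theorem~\ref{thm:classes}, parts (i) and (iv)]
(i) Staying at $L_0$ is $1/2$-competitive. For a deterministic algorithm all the numbers $s(u)$ are $0$ or $1$. If $\gamma'>0$, then~\eqref{eq:top} forces $s(a_1)=1$ and $s(a_1a_2)>1$, which is impossible.

(iv) A returning algorithm has $x_t+x_{t+1}\le1$. Adding~\eqref{eq:ladder} for $j=d-1$ and $j=d$ gives $(2d-1)\gamma'\le1$, and $2d-1=2k-3$.

For the matching algorithm, choose uniformly among the following $2d-1$ returning rules. One of them is Threshold with $T=a_d$. For each $1\le i<d$ and each parity there is another, which sets $x_t=1$ exactly when $t$ has that parity and $v_t\ge a_i$. It is blind, since it is at $L_0$ at all times of its parity.

If $v_t=a_j$ with $j<d$, exactly $j$ of the rules have $x_t=1$. If $v_t=a_d$, the number is $d$ at the odd positions of the $d$-run containing $t$, and $d-1$ at its even positions. So every $j$-run has gain at least $1/(2d-1)$, except that a $d$-run of even length may have gain $0$. Lemma~\ref{lem:runs}(c) applies. \qed
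\end{proof}

Parts (ii) and (iii) are proved in Appendix~\ref{app:threshold}.

\section{The Value of the Missed Item}\label{sec:missed}

\subsection{Performance of Informed Algorithms and Their Blind Simulations}

For $H\subseteq A$, the \emph{$H$-rule} is the informed algorithm that sets $x_t=1$ exactly when $v_t\in H$. We first show that random mixtures of these rules are optimal.

\begin{lemma}\label{lem:positional}
If some informed algorithm is $\rho$-competitive on a finite set $A$, then so is the $H$-rule for a suitable random set $H$.
\end{lemma}

\begin{proof}
For the given algorithm and a nonempty word $w=v_1\cdots v_t$, let
\[
e(w)=\sum_{i=1}^{t-1}\bigl(s_iv_i+(1-s_i)v_{i+1}-\rho\max\{v_i,v_{i+1}\}\bigr).
\]
Competitiveness gives $e(w)\ge-C-2a_d$. So for $u\in A$, the infimum $\Phi(u)$ of $e(w)$ over the words that end in $u$ is finite. Choose such words along which $e(w)\to\Phi(u)$ and $s_{|w|}$ converges, say to $\sigma(u)$. Appending a value $v\in A$ to these words and passing to the limit gives
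\[
\Phi(v)\le\Phi(u)+\sigma(u)u+(1-\sigma(u))v-\rho\max\{u,v\}.
\]
Summing this inequality along a stream shows that any algorithm with $s_t=\sigma(v_t)$ for all $t$ is $\rho$-competitive. We take $H=\{u:\sigma(u)\ge U\}$ with $U$ uniform in $(0,1]$. \qed
\end{proof}

\begin{lemma}\label{lem:simulate}
For every $H$ there is a blind returning algorithm that, on every stream, collects each item in expectation at least $4/5$ times as often as the $H$-rule does.
\end{lemma}

\begin{proof}
The algorithm follows only items whose value is in $H$. Suppose that it sees such an item at $L_0$. If in the preceding step it also saw a value in $H$ at $L_0$, it follows the item. Otherwise it tosses a coin and follows the item with probability $3/5$.

Consider a maximal interval of items with values in $H$, and let $y_i$ be the probability of following its $i$-th item. The item before the interval is never followed. So the processor sees the first item of the interval and tosses a coin, whether or not it saw the item before. At a position $i\ge2$ it tosses a coin exactly when it followed the item at position $i-2$ of the interval. Therefore
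\[
y_1=\tfrac35,\quad y_2=\tfrac25,\quad y_3=\tfrac9{25},\qquad y_i=\tfrac35y_{i-2}+\tfrac25y_{i-3}\quad(i\ge4).
\]
Since $y_4=\frac{12}{25}$, induction gives $y_i\in[\frac9{25},\frac{12}{25}]$ for all $i\ge2$.

The $i$-th item is collected $1-y_{i-1}+y_i$ times in expectation, where $y_0=0$. This is $8/5$ for $i=1$, and at least $4/5$ for $i\ge2$. The $H$-rule collects the first item twice and the others once. It does not collect the item just after the interval. Every item that is neither in such an interval nor just after one is collected once by both algorithms. \qed
\end{proof}

\subsection{Competitive Analysis}

\begin{proof}[of Theorem~\ref{thm:missed}, and of Theorem~\ref{thm:main} for $k=2$]
Lemmas~\ref{lem:positional} and~\ref{lem:simulate} give $\rho(A)\ge\frac45\rho^*(A)$. If $|A|=2$, then $\rho^*(A)=1$ by Corollary~\ref{cor:alg}. It remains to prove that $\rho(\{0,1\})\le4/5$.

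Concatenate $B$ independent blocks, each equal to $10$ or $110$ with probability $1/2$. Then $\E\,\OPT=5B/2$. Consider a block other than the last, starting at position $p$, and condition on the earlier blocks and on the random bits of a blind algorithm. This determines $x_p$. If $x_p=1$, it also determines $x_{p+1}$. There are three cases.
\begin{enumerate}
\item If $x_p=0$, the algorithm loses $1$ at time $p+1$ when the block is $10$.
\item If $x_p=1$ and $x_{p+1}=0$, it loses $1$ at time $p+2$ when the block is $110$.
\item If $x_p=x_{p+1}=1$, it loses $1$ at time $p+2$ when the block is $10$.
\end{enumerate}
The times charged to different blocks are distinct, and at no time does the algorithm collect more than the optimum. So $\E[\OPT-\ALG]\ge(B-1)/2$, and we let $B\to\infty$. \qed
\end{proof}

\section{Input Streams with a Known Range or a Known Multiset}\label{sec:range}

\subsection{Performance of Sawtooth on a Logarithmic Scale}

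Let $\Lambda=\ln\theta>2$, and write $\ln^+v=\ln\max\{v,1\}$. We use the parameters
\[
\alpha=\ln\frac\Lambda2,\qquad\delta=\frac{2\alpha}\Lambda,\qquad f(v)=\min\Bigl\{1,\frac{\ln^+v}\Lambda\Bigr\}.
\]

\begin{lemma}\label{lem:log}
Let $\gamma=(\alpha+1-e^{-\alpha})/(\Lambda+2\alpha)$. On every stream with values in $[0,\theta]$, Sawtooth satisfies
\[
\E\,\ALG\ge\frac{1+\gamma}2\,\OPT-\frac Z2,
\]
where $Z$ is the number of $t\in\{0,\dots,n\}$ with $\min\{v_t,v_{t+1}\}<1$.
\end{lemma}

\begin{proof}
Each summand in Lemma~\ref{lem:gaps} is at least
\[
\min\{\delta/2,\ f(v_{q_i})-f(h)\}+\min\{\delta/2,\ f(h)-f(v_{p_{i+1}-1})\}.
\]
These terms correspond to the steps $t\to t+1$ at which the stream crosses the height $h$ downwards and upwards, respectively. Let $I_t$ be the interval between $v_t$ and $v_{t+1}$. Integrating over $h$ gives
\[
(\Lambda+2\alpha)\,\E G\ge\sum_{t=0}^nJ_t,\qquad\text{where}\quad J_t=\int_{I_t}\min\{\alpha,\,|\ln^+h-\ln^+v_t|\}\,dh .
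\]
Put $m_t=\max\{1,\min\{v_t,v_{t+1}\}\}$. For an upward step,
\[
\alpha|I_t|-J_t\le\alpha(m_t-v_t)+\int_{m_t}^{m_te^\alpha}\Bigl(\alpha-\ln\frac h{m_t}\Bigr)dh
\le\alpha m_t+(e^\alpha-1-\alpha)m_t\le e^\alpha m_t .
\]
For a downward step with $v_t\ge1$,
\[
J_t\ge\int_0^{v_t}\min\Bigl\{\alpha,\ln\frac{v_t}h\Bigr\}\,dh-\alpha m_t=(1-e^{-\alpha})v_t-\alpha m_t\ge(1-e^{-\alpha})|I_t|-e^\alpha m_t .
\]
The final bound also holds when $v_t<1$, since it is then negative.

The upward steps have total length $S-W$, and so do the downward steps. Moreover $\sum_tm_t\le W+Z$. From $1-e^{-\alpha}\le\alpha$ we get $\gamma\le2\alpha/(\Lambda+2\alpha)$, and since $e^\alpha=\Lambda/2$, this means that $e^\alpha/(\Lambda+2\alpha)\le(1-\gamma)/2$. Hence
\[
\E G\ge\gamma(S-W)-\frac{1-\gamma}2(W+Z),
\]
and~\eqref{eq:basic} completes the proof. \qed
\end{proof}

\subsection{Competitive Analysis}

The hard input is a sequence of ladders, on which the expected next value is at least the current value everywhere except at the top. Let $M\ge2$, $a_0\in\{0,1\}$, and $a_j=M^j$ for $1\le j\le d$. A \emph{random ladder} is the word $a_1\cdots a_Ja_0$, where $J\le d$ and $\Pr[J\ge j]=M^{1-j}$ for $1\le j\le d$.

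\begin{lemma}\label{lem:random}
On a concatenation of $B$ independent random ladders, every informed algorithm has
\[
\E S=B(dM+a_0),\qquad\E W\le B(d+1),\qquad\E G\le BM+1 .
\]
\end{lemma}

\begin{proof}
In each ladder, every $a_j$ with $j\ge1$ contributes $M$ to $\E S$. Each of the $d-1$ possible pairs $a_ja_{j+1}$ with $j\ge1$ contributes $1$ to $\E W$, and the item $a_0$ contributes at most $2$.

Now consider the terms of $G=\sum_tx_t(v_t-v_{t+1})$. Condition on the past and on the random bits. If $v_t=a_j$ with $1\le j<d$, then the expectation of $v_{t+1}$ is at least $a_{j+1}/M=v_t$, so the term has nonpositive expectation. If $v_t=a_0$, the term is nonpositive, except for the last item, where it is at most $1$. The items of value $a_d$ contribute at most $BM^{1-d}a_d=BM$ in expectation. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:range}]
For values in $[1,\theta]$ we have $Z\le2$ in Lemma~\ref{lem:log}, and its $\gamma$ equals $2\psi(\theta)+O(\psi(\theta)^2)$. This gives the blind algorithm.

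Conversely, take $a_0=1$, $M=\Lambda/2$ and $d=\lfloor\Lambda/\ln M\rfloor$, so that all values lie in $[1,\theta]$. Let an informed algorithm be $\rho$-competitive with $0\le\gamma\le1$. By~\eqref{eq:basic} and Lemma~\ref{lem:random}, letting $B\to\infty$,
\begin{equation}\label{eq:final}
\gamma\le\frac1d+\frac{1+\gamma}2\cdot\frac{d+1}{dM}.
\end{equation}
This shows first that $\gamma=O(\psi(\theta))$. Substituting that estimate on the right gives
\[
\gamma\le\frac{\ln M}\Lambda+\frac1{2M}+O(\psi(\theta)^2)=2\psi(\theta)+O(\psi(\theta)^2).
\]
Since $\rho(A)\le\rho^*(A)$, the theorem follows. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hist}(a)]
Rescale the values so that the largest is $\theta=n\ln^2n$. Then $\OPT\ge2\theta$ and $Z\le n+1$, so the additive term in Lemma~\ref{lem:log} is $O(\OPT/\ln^2n)$. Finally, $\psi(\theta)=\psi(n)+O(\psi(n)^2)$. \qed
\end{proof}

For part (b) we pad the random ladders to a fixed multiset; see Appendix~\ref{app:hist}.

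\section{Open Problems}

Theorem~\ref{thm:main} concerns the worst set of $k$ values. For a particular set $A$, the proof of Lemma~\ref{lem:positional} shows that $\rho^*(A)$ is the value of a linear program in $\rho$, $\sigma$ and $\Phi$. We do not know whether the blind ratio $\rho(A)$ can be computed efficiently.

Sawtooth needs to know the rank of each value in $A$. If the algorithm knows only that at most $k$ distinct values occur, and no additive constant is allowed, it has to learn the ranks from a stream of which it misses a part. Does the worst-case ratio then drop? It would also be interesting to find the exact ratio for $k$ values in a buffer with three or more locations, even for $k=2$.

\appendix

\section{Proofs Deferred from Section~\ref{sec:hard}}\label{app:threshold}

Let $F_j=\Pr[T\le a_j]$. In both impossibility proofs we use Lemma~\ref{lem:prefix} with $K=4$.

\subsection{Proof of Theorem~\ref{thm:classes}(ii)}

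\emph{Algorithm.}
Let $\gamma=1/(2^d-1)\le1/3$, and draw $T\in\{a_1,\dots,a_d\}$ with $F_j=(2^j-1)\gamma$. Consider a $j$-run $[p,q]$.
\begin{itemize}
\item If $T>a_j$, then $x_{p-1}=0$, so $x_q-x_{p-1}\ge0$.
\item If $T=a_j$, then $x_{p-1}=0$, and $x_q=1$ exactly when $\ell$ is odd.
\item If $T<a_j$, then $x_{p-1},\dots,x_q$ alternate. So $x_q-x_{p-1}$ is $0$ for even $\ell$ and at least $-1$ for odd $\ell$.
\end{itemize}
The gain is therefore at least $0$ for even $\ell$, and at least $(F_j-F_{j-1})-F_{j-1}=\gamma$ for odd $\ell$. Lemma~\ref{lem:runs}(c) applies.

\smallskip\noindent\emph{Impossibility.}
If $t\ge2$ and $v_{t-1}\le v_t=a_j$, then $x_{t-1}=1$ implies $T\le a_j$, so $s_t=F_j-s_{t-1}$. In particular $s(0)+s(00)=F_0$, and we can choose a word $o\in\{0,00\}$ with $s(o)\le F_0/2$. For $1\le j\le d$, applying~\eqref{eq:top} to $o\,a_{j-1}a_j$ gives
\[
\gamma'\le F_j-2F_{j-1}+2s(o)\le(F_j-F_0)-2(F_{j-1}-F_0).
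\]
By induction, $(2^d-1)\gamma'\le F_d-F_0\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:classes}(iii)}

Here $s_t=F_j(1-s_{t-1})$ whenever $v_t=a_j$. Let $\varphi=\pi/(2k)$ and $\tau_j=\tan\varphi\,\tan j\varphi$, so that $0=\tau_0<\tau_1<\dots<\tau_d=1$. The addition formula for the cosine gives
\begin{equation}\label{eq:tan}
(1-\tau_{j-1})(1+\tau_j)=\frac{\cos j\varphi}{\cos\varphi\,\cos(j-1)\varphi}\cdot\frac{\cos(j-1)\varphi}{\cos\varphi\,\cos j\varphi}=1+\tan^2\varphi .
\end{equation}

\noindent\emph{Algorithm.}
Take $F_j=\tau_j$ and $\gamma=\tan^2\varphi\le1/3$. We verify Lemma~\ref{lem:runs}(a) for a $j$-run $[p,q]$. Put $b=s_{p-1}$, and note that $b\le\tau_{j-1}$.

If $\ell=1$, then $\ell+\text{gain}\ge(1-b)(1+\tau_j)\ge2\rho$ by~\eqref{eq:tan}.

If $\ell\ge3$, we use $1-\tau_{j-1}\ge\rho$, which follows from~\eqref{eq:tan}. It gives $\ell+\text{gain}\ge\ell-1+\rho\ge\rho(\ell+1)$, because $\rho\le2/3$.

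If $\ell=2$, then $s_p\le1-b$ and $s_q\ge\tau_jb$, so the gain is at least $-\tau_{j-1}(1-\tau_j)$. We need
\[
\tau_{j-1}(1-\tau_j)\le\frac{1-3\gamma}2 .
\]
For $k=3$ both sides vanish. For $k\ge4$ we have $\gamma\le\tan^2(\pi/8)<1/5$. By~\eqref{eq:tan}, $\tau_j\ge\tau_{j-1}+\gamma$, so the left side is at most $(1-\gamma)^2/4$. This is at most $(1-3\gamma)/2$ because $\gamma^2+4\gamma\le1$.

\smallskip\noindent\emph{Impossibility.}
Since $s(00)=F_0(1-s(0))$, some $o\in\{0,00\}$ has $s(o)\le F_0/(1+F_0)$. Then $s(o\,a_{j-1})\ge F_{j-1}/(1+F_0)$. Put $g_j=(F_j-F_0)/(1+F_0)\in[0,1]$. For $1\le j\le d$, applying~\eqref{eq:top} to $o\,a_{j-1}a_j$ gives
\[
1+\gamma'\le\bigl(1-s(o\,a_{j-1})\bigr)(1+F_j)\le(1+F_0-F_{j-1})(1+g_j)\le(1-g_{j-1})(1+g_j).
\]
Suppose that $\gamma'>\tan^2\varphi$. Starting from $g_0=\tau_0=0$, a comparison with~\eqref{eq:tan} shows by induction that $g_j>\tau_j$ for all $j\ge1$. This contradicts $g_d\le1=\tau_d$. \qed

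\section{Proof of Theorem~\ref{thm:hist}(b)}\label{app:hist}

Let $n$ be large, and put $\Lambda=\ln n$, $M=\Lambda/2$, $B=\lfloor n/3\rfloor$, $\varepsilon=\Lambda^{-2}$ and $\mu_j=BM^{1-j}$. Let $d$ be the largest integer with $\mu_d\ge\Lambda^7$, so that $d=\Lambda/\ln M+O(1)$. The multiset contains $\lfloor(1+\varepsilon)\mu_j\rfloor$ copies of $a_j=M^j$ for $1\le j\le d$. These are at most $2B$ items, and the remaining items, at least $B$ of them, are zeros. The total weight $S$ satisfies
\[
BdM\le S\le(1+\varepsilon)BdM .
\]

Suppose that an informed algorithm has $\E\,\ALG\ge\rho\,\OPT$ on every ordering of this multiset, where $0\le\gamma\le1$. Feed it $B$ independent random ladders with $a_0=0$. If the input ever stops being consistent with the multiset, let the algorithm go to $L_0$ and stay there. Write $S',W',G'$ for the quantities $S,W,G$ of this ladder stream.

The number $X_j$ of copies of $a_j$ in the ladders is binomial with mean $\mu_j$. Call the outcome \emph{bad} if $X_j>(1+\varepsilon)\mu_j$ for some $j$. Chebyshev's inequality gives
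\[
\Pr[\text{bad}]\le\sum_{j=1}^d\frac1{\varepsilon^2\mu_j}\le2\Lambda^{-3}.
\]
Also $\E[X_j\mathbf 1_{\text{bad}}]\le\mu_j\Pr[\text{bad}]+\sqrt{\mu_j}\le3\Lambda^{-3}\mu_j$, and therefore $\E[S'\mathbf 1_{\text{bad}}]\le3\Lambda^{-3}BdM$.

Consider $Q=G'+\rho W'+2(S-S')$. If the outcome is not bad, append the unused items in any order to obtain an ordering of the multiset. The ladders end in a zero, so the appended items add at most $S-S'$ to each of $G'$ and $W'$. By~\eqref{eq:basic}, the expectation of $Q$ over the algorithm's random bits is then at least $\gamma S$. If the outcome is bad, we still have $Q\ge-3S'$, since $G'\ge-S'$. Combining these two cases with Lemma~\ref{lem:random} gives
\[
\bigl(\gamma(1-2\Lambda^{-3})-9\Lambda^{-3}\bigr)BdM\ \le\ \E Q\ \le\ BM+1+\rho B(d+1)+2\varepsilon BdM .
\]
After division by $BdM$, this is~\eqref{eq:final} with an additional term $O(\Lambda^{-2})$. As in the proof of Theorem~\ref{thm:range}, it follows that $\gamma\le2\psi(n)+O(\psi(n)^2)$. \qed

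\end{document}
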